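# On the Rate of Convergence of AdaBoost with Decision Stumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study AdaBoost and logistic boosting with decision stumps when the log-odds is a sum of univariate functions of bounded variation. The minimax excess risk $n^{-2/3}$ is known to be attainable in this model with an $\ell_1$ penalty. For the greedy algorithms, which use no penalty, earlier results give consistency or the rate $n^{-1/4}$. We show that both algorithms reach $n^{-2/3+o(1)}$ by early stopping alone. The result holds for every learning rate, including the original step of AdaBoost, and for dependent covariates with a positive Lipschitz density. Logistic boosting may use all thresholds, and AdaBoost uses a grid of up to $n^{1-o(1)}$ thresholds per coordinate. The proof rests on a local property of the best stump: up to small error terms, it cannot increase the oscillation of the estimation error on any interval.

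## 1 Introduction

Suppose that we observe $n$ independent copies of a pair $(X,Y)\in[0,1)^d\times\{-1,1\}$ from the additive logistic model
$$P(Y=1\mid X=x)=\frac1{1+e^{-2F^*(x)}},\qquad F^*(x)=\sum_{j=1}^dF_j^*(x_j).\tag{1}$$
We say that $F$ has *variation at most* $M$ if $F(x)=\sum_jF_j(x_j)$ with right-continuous components and $\sum_j(\sup|F_j|+\mathrm{TV}(F_j))\le M$. We fix $d$ and a constant $V\ge1$. We assume that $F^*$ has variation at most $V$, and that $X$ has a $V$-Lipschitz density $p$ with $1/V\le p\le V$. The components of $F^*$ may jump, and the covariates may be dependent.

A standard way to fit this model is to boost decision stumps (Freund and Schapire, 1997; Friedman, Hastie and Tibshirani, 2000; Mason et al., 2000). A stump is a function $h(x)=\pm(2\cdot\mathbf 1\{x_j\ge a\}-1)$ whose threshold $a$ lies in a set $\mathcal A\subset[0,1]$. For a loss $\phi$, put
$$w=-\phi',\qquad L(F)=E\,\phi(YF(X)),\qquad L_n(F)=P_n\,\phi(YF(X)),$$
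where $P_n$ is the sample average. Starting from $F_0=0$, boosting computes the *edge* $\lambda_t$ and updates the fit:
$$\lambda_t=\max_hP_n\big[w(YF_t(X))\,Yh(X)\big],\qquad F_{t+1}=F_t+\alpha_th_t.\tag{2}$$
Here $h_t$ is any maximizing stump. We consider two versions, each with a learning rate $\nu\in(0,1]$.

- **AdaBoost:** $\phi(z)=e^{-z}$ and $\alpha_t=\nu\,\mathrm{artanh}(\lambda_t/L_n(F_t))$. The case $\nu=1$ is the algorithm of Freund and Schapire.
- **Logistic boosting:** $\phi(z)=\log(1+e^{-2z})$ and $\alpha_t=\nu\lambda_t$.

In both cases $F^*$ minimizes $L$. We ask how close the iterates come to $F^*$, in the following sense.

**Definition 1 (Excess Risks).** The excess risk of $F$ is $\mathcal E(F)=L(F)-L(F^*)$. Its excess classification error is
$$\mathcal E_{01}(F)=P(\mathrm{sign}\,F(X)\ne Y)-P(\mathrm{sign}\,F^*(X)\ne Y).$$

Blanchard, Lugosi and Vayatis (2003) studied the minimizer of $L_n$ plus a penalty on the $\ell_1$ norm of the stump coefficients. In model (1) they obtained the rates $n^{-2/3}$ for $\mathcal E$ and $n^{-1/3}$ for $\mathcal E_{01}$, and faster classification rates under a margin condition. Their analysis does not apply to the iteration (2).

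For early stopping, consistency was proved by Jiang (2004), Zhang and Yu (2005), and Bartlett and Traskin (2007). The closest quantitative result is Theorem 3.2 of Zhang and Yu (2005). It gives excess logistic risk $O(n^{-1/4})$ with steps of size at most $n^{-1/2}$. Bühlmann and Yu (2003) obtained minimax rates for squared loss with a linear smoother as the base learner.

The difficulty is to control the total step length $T_t=\sum_{u<t}\alpha_u$, which takes the place of the penalty. Su, Li and Liu (2026) assume a bound on the $\ell_1$ norm of the iterate to get minimax rates in linear regression. Ki and Guntuboyina (2026) prove a rate near $n^{-2/3}$ for constrained least squares over tree ensembles, and leave the greedy algorithm open. For general dictionaries, greedy fitting can be polynomially slower than the best sparse approximation (Klusowski and Siegel, 2023).

We use the ordering of the thresholds. Moving the best threshold to either end of a surrounding interval cannot improve the edge. We deduce that a suitable oscillation of $F^*-F_t$ on that interval grows only through $\alpha_t^2$, the dependence between coordinates, and sampling noise. It follows that, at an explicit stopping time $\tau$,
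$$T_\tau\le e^{O((\log\log n)^2)},\qquad \mathcal E(F_\tau)\le n^{-2/3+o(1)},\qquad \mathcal E_{01}(F_\tau)\le n^{-1/3+o(1)}.$$
Both risk exponents are minimax. To our knowledge, neither was known for these algorithms.

Section 2 sets up the notation and the basic estimates. Section 3 studies the oscillation of the error. Section 4 states and proves the main result, Theorem 3, and Section 5 discusses its limits. Three technical proofs are in the appendix.

## 2 Boosting and the Excess Risk

Fix any $\theta\in(0,1)$ and put
$$b=(\log n)^\theta,\qquad \zeta=e^{4b}/\sqrt n .$$
Let $m$ be the largest integer with $2^{-m}\ge e^{7b}n^{-2/3}$. We impose the following condition on the thresholds.

**(T)** $\mathcal A=\{0,1/K,\dots,1\}$, where $K$ is a power of two and $n^{2/3}\le K\le ne^{-10b}$. For logistic boosting, $\mathcal A=[0,1]$ is also allowed.

These choices give
$$e^b\zeta\le2^{-3m/4},\qquad\text{and, for the grid,}\qquad e^b\zeta\sqrt K\le1.\tag{3}$$
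The constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $d$ and $V$. We always take $n$ large in terms of $d,V,\theta$. Integrals and $\|\cdot\|_1$ refer to Lebesgue measure.

Write $g=F^*-F$. A direct calculation gives $\mathcal E(F)=\int D(x,g(x))\,dx$, where
$$D(x,v)=\begin{cases}\omega(x)(\cosh v-1),\quad\omega=p/\cosh F^*,&\text{AdaBoost},\\ p(x)\big[\log\cosh(F^*(x)-v)-\log\cosh F^*(x)+v\tanh F^*(x)\big],&\text{logistic}.\end{cases}$$
The function $D$ is convex in $v$, and we put $\rho=\partial_vD$. Let $\Phi(v)=\cosh v-1$ for AdaBoost and $\Phi(v)=\log\cosh v$ for logistic boosting. Comparing second derivatives shows that $D(x,v)\asymp\Phi(v)$. Hence
$$\mathcal E(F)\asymp\varepsilon(F)^2,\qquad\text{where}\quad \varepsilon(F)^2=\int\Phi(g).$$
For additive $F$ we write $g=\sum_jg_j(x_j)$, normalized by $\int g_j=0$ for $j\ge2$.

**Lemma 1.**

*(a) If $\varepsilon=\varepsilon(F)\lesssim1$ and $f$ is $g_j$ or $g-g_j$, then $\int\Phi(f)\lesssim\varepsilon^2$ and $\|f\|_1\lesssim\varepsilon$. For AdaBoost, also $\|e^{\pm f}-1\|_1\lesssim\varepsilon$.*

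*(b) If $\sum_j\int\Phi(f_j)\lesssim1$, then $\int\Phi(\sum_jf_j(x_j))\,dx\lesssim\sum_j\int\Phi(f_j)$.*

*Proof.* Both choices of $\Phi$ satisfy
$$\Phi(v+v')\le2\big[\Phi(v)+\Phi(v')+\Phi(v)\Phi(v')\big].$$
This and Fubini's theorem give (b). In (a), $f$ is a conditional expectation of $g$ under Lebesgue measure, possibly minus the constant $\int g$. So the first bound follows from Jensen's inequality and the same display. The others follow from $|v|\lesssim\sqrt{\Phi(v)}+\Phi(v)$, which for AdaBoost also holds with $|e^{\pm v}-1|$ on the left. ∎

For a coordinate $j$ and an interval $I$, define the weights of the two classes by
$$\hat W^\pm(I)=P_n\big[w(YF(X))\,\mathbf 1\{Y=\pm1,\ X_j\in I\}\big].$$
Let $W^\pm(I)$ be the population version. Then
$$W^+(I)-W^-(I)=\int_{x_j\in I}\rho(x,g(x))\,dx.\tag{4}$$
Call $F$ *regular* if it has variation at most $e^b$ and, in the case of AdaBoost, $\sup|F|\le b$.

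**Lemma 2.** *With probability at least $1-1/n$, for all regular $F$, all coordinates and all intervals $I$,*
$$|\hat W^\pm(I)-W^\pm(I)|\le e^{-b}\zeta\sqrt{\max(|I|,1/n)},\tag{5}$$
$$c\,\varepsilon(F)^2-2^{-m}\le L_n(F)-L_n(F^*)\le C\varepsilon(F)^2+2^{-m}.\tag{6}$$

The proof is in Appendix A. From now on we work on this event, and all arguments are deterministic.

We say that the run is *regular up to time $t$* if $3T_t\le e^b$ and, for AdaBoost, $\sup|F_u|\le b$ for all $u\le t$. A stump has variation at most 3, so $F_0,\dots,F_t$ are then regular. Write $\varepsilon_t=\varepsilon(F_t)$.

**Lemma 3.** *If the run is regular up to time $t$, then $\varepsilon_t\lesssim1$, $\alpha_t\lesssim\nu\lambda_t\lesssim1$, and*
$$L_n(F_t)-L_n(F_{t+1})\ge\nu\lambda_t^2/2\gtrsim\alpha_t\lambda_t\gtrsim\alpha_t^2.\tag{7}$$

*Proof.* By induction $L_n(F_t)\le\phi(0)\le1$, so (6) gives $\varepsilon_t\lesssim1$. For logistic boosting the other claims follow from $w\le2$ and $\phi''\le1$.

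For AdaBoost, (6) gives $L_n(F_t)\ge e^{-V}/2$. The difference $L_n(F_t)-\lambda_t$ is twice the weight of the points that $h_t$ misclassifies. By (5) and Jensen's inequality it is at least $\int\omega e^{-h_tg}-o(1)\ge c$. Thus $\gamma=\lambda_t/L_n(F_t)\le1-c$, and $\alpha_t\lesssim\nu\lambda_t$. The full step multiplies $L_n$ by $\sqrt{1-\gamma^2}$. By convexity, the actual step lowers it by at least $\nu L_n(F_t)\gamma^2/2\ge\nu\lambda_t^2/2$. ∎

Call $I=[a,a')$ *admissible* if $a,a'\in\mathcal A$ and $|I|\ge1/n$. Let $j_t$ and $a_t$ be the coordinate and threshold of $h_t$. Round $t$ *splits* an interval $I$ of coordinate $j$ if $j_t=j$ and $a_t$ is interior to $I$. We then write $I^\pm$ for the part of $I$ on which $h_t=\pm1$.

**Property 1.** *Let $I$ be admissible, and compute the weights at $F_t$. Then $|\hat W^+(I)-\hat W^-(I)|\le\lambda_t$. If round $t$ splits $I$, then*
$$\hat W^+(I^+)\ge\hat W^-(I^+),\qquad\hat W^+(I^-)\le\hat W^-(I^-).\tag{8}$$

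Indeed, $\mathbf 1_I$ is half the difference of two stumps. Also, $h_t-2\cdot\mathbf 1_{I^+}$ and $h_t+2\cdot\mathbf 1_{I^-}$ are stumps, so their edges are at most that of $h_t$.

## 3 The Oscillation of the Error

Fix a coordinate $j$. Let $D_j$, $\rho_j$ and $\omega_j$ be the integrals of $D$, $\rho$ and $\omega$ over the other coordinates, and put $\omega_j(I)=\int_I\omega_j$. With $g=F^*-F_t$, define
$$Q_t(I)=\min_{v\in\mathbb R}\int_ID_j(x,g_j(x)-v)\,dx.$$
This is the part of the error on $I$ that no constant correction removes. For AdaBoost,
$$Q_t(I)=\sqrt{U^+(I)U^-(I)}-\omega_j(I),\qquad U^\pm(I)=\int_I\omega_je^{\pm g_j}.$$

**Definition 2 (Oscillation).** For logistic boosting, $A_t(I)=Q_t(I)/|I|$. For AdaBoost,
$$A_t(I)=\log\frac{\sqrt{U^+(I)U^-(I)}}{\omega_j(I)},\qquad\text{so that}\quad Q_t(I)=\omega_j(I)\big(e^{A_t(I)}-1\big).$$

The geometric mean of the class weights is the partition criterion of Schapire and Singer (1999). The ratio $e^{2A_t(I)}$ is the quantity in the $A_2$ condition of Muckenhoupt (1972).

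Let $\sigma$ be Lebesgue measure plus the variation measure $|dF_j^*|$. As $x_j$ ranges over $I$, each of $p$, $F^*$ and $\omega$ changes by $O(\sigma(I))$.

**Lemma 4.** *Let the run be regular up to time $t$, and let $I$ be admissible. If round $t$ does not split $I$, then $A_{t+1}(I)=A_t(I)$. Otherwise*
$$A_{t+1}(I)-A_t(I)\lesssim\alpha_t^2+\alpha_t\varepsilon_t\big(\sigma(I)+\chi_t\big)+\frac{\alpha_t\zeta}{\sqrt{|I|}},$$
*where $\chi_t=0$ for AdaBoost and $\chi_t=\min(1,\sqrt{A_t(I)})$ for logistic boosting.*

*Proof.* If $I$ is not split, then $g_j$ changes by a constant on $I$, which proves the first claim. We prove the second for AdaBoost. The logistic case is in Appendix B.

Put $\pi^\pm=U^\pm(I^+)/U^\pm(I)$. Up to a constant, the round replaces $g_j$ by $g_j-\alpha_th_t$. Hoeffding's lemma gives
$$\begin{aligned}A_{t+1}(I)-A_t(I)&=\tfrac12\log\big(\pi^+e^{-\alpha_t}+(1-\pi^+)e^{\alpha_t}\big)+\tfrac12\log\big(\pi^-e^{\alpha_t}+(1-\pi^-)e^{-\alpha_t}\big)\\&\le\alpha_t(\pi^--\pi^+)+\alpha_t^2/2.\end{aligned}$$
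By (8), the ratios $\hat\pi^\pm=\hat W^\pm(I^+)/\hat W^\pm(I)$ satisfy $\hat\pi^+\ge\hat\pi^-$. It remains to compare $\hat\pi^\pm$ with $\pi^\pm$.

Let $z=g-g_j$, a function of the other coordinates $x'$. For any interval $J$,
$$W^\pm(J)=\frac12\int_Jf_\pm\,\omega_je^{\pm g_j},\qquad f_\pm(x)=\int e^{\pm z(x')}\frac{\omega(x,x')}{\omega_j(x)}\,dx'.\tag{9}$$
Lemma 1(a) and Jensen's inequality give $f_\pm\asymp1$. The kernel $\omega(x,\cdot)/\omega_j(x)$ integrates to one and changes uniformly by $O(\sigma(I))$ as $x$ ranges over $I$. So $f_\pm$ changes on $I$ by $O(\sigma(I)\|e^{\pm z}-1\|_1)=O(\varepsilon_t\sigma(I))$. Therefore
$$W^\pm(I^+)/W^\pm(I)=\pi^\pm+O(\varepsilon_t\sigma(I)).$$
Regularity gives $W^\pm(I)\gtrsim e^{-b}|I|$. By (3) and (5), $\hat W^\pm(I)>0$, and $\hat\pi^\pm$ differs from the last ratio by $O(\zeta/\sqrt{|I|})$. ∎

We now sum over rounds, treating early and late rounds differently. For $s\le t$ put
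$$M_{s,t}=1+T_s+\sum_{s\le u<t}\alpha_u\varepsilon_u,\qquad q_{s,t}=\sum_{s\le u<t}\alpha_u^2.$$
On a regular run, $q_{s,t}\lesssim1$ by (7). We also need local versions of these sums. Define three measures on $[0,1)$ by
$$\mu(I)=\sigma(I)+\sum_{u<s}\alpha_u+\sum_{s\le u<t}\alpha_u\varepsilon_u,\qquad q(I)=\sum_{s\le u<t}\alpha_u^2,\qquad T(I)=\sum_{u<t}\alpha_u,$$
where the sums include only rounds with $j_u=j$ and $a_u\in I$. The total mass of $\mu$ is $O(M_{s,t})$.

**Theorem 1.** *Let the run be regular up to time $t$, and let $s\le t$. For every admissible $I$,*
$$A_t(I)\lesssim\mu(I)^2+q(I)+\frac{\zeta T(I)}{\sqrt{|I|}}.$$
*For logistic boosting, $\mu(I)^2$ may be replaced by $\min(\mu(I)^2,\mu(I))$.*

*Proof.* Write $\mu=\mu(I)$ and sum Lemma 4 over the rounds that split $I$. At time zero, $g_j$ varies on $I$ by at most $\sigma(I)\lesssim1$, so $A_0(I)\lesssim\sigma(I)^2$. Since $\alpha_u,\varepsilon_u\lesssim1$, each of
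$$A_0(I),\qquad\sum_{u<s}\alpha_u^2,\qquad\sigma(I)\sum_{u<t}\alpha_u\varepsilon_u$$
is $O(\min(\mu^2,\mu))$. This proves the claim for AdaBoost.

For logistic boosting, the same sum bounds $A^*=\max_{u\le t}A_u(I)$ with the extra term $C\mu\min(1,\sqrt{A^*})$. If $\mu\ge1$, this term is $O(\mu)$. If $\mu<1$, it is at most $A^*/2+O(\mu^2)$, and we absorb $A^*/2$. ∎

Theorem 1 holds for all intervals at once, so we may choose a partition after seeing the run. This turns a small edge into a small risk.

**Theorem 2.** *Let the run be regular up to time $t$. Suppose that $\lambda_t\le\lambda=2^{-i}$ with $0\le i\le m$. Then for every $s\le t$,*
$$\varepsilon_t^2\lesssim\lambda M_{s,t}+\sqrt\lambda\,q_{s,t}.$$

*Proof.* Let $\ell=2^{i_0}\lambda$, where the integer $i_0=i_0(d,V)$ is chosen in step (iii). The claim is trivial for $i<i_0$, so assume $\ell\le1$.

(i) *The partition.* In each coordinate we use adaptive bisection, as in Birman and Solomjak (1967). Start with $[0,1)$, and bisect $I$ whenever $|I|>\ell$ and $|I|\mu(I)>\ell$. Call the resulting partition $\Pi_j$. Since $\mu(J)\ge|J|$, its cells satisfy $\ell\le|J|\le\sqrt\ell$. They are admissible.

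Every bisected interval contains a minimal bisected interval, and the minimal ones are disjoint. Reciprocal lengths decrease geometrically along a chain of ancestors. Hence
$$\sum_{J\in\Pi_j}\frac1{|J|}\le1+8\sum_{I\text{ minimal}}\frac1{|I|}\le1+\frac{8\mu([0,1))}\ell\lesssim\frac{M_{s,t}}\ell.\tag{10}$$
By Property 1, (5) and (3), every admissible $J$ with $|J|\le\sqrt\ell$ satisfies
$$|W^+(J)-W^-(J)|\le\lambda+2e^{-b}\zeta\ell^{1/4}\le2\lambda.\tag{11}$$

(ii) *The error within cells.* We claim that every $J\in\Pi_j$ satisfies
$$Q_t(J)\lesssim\ell\mu(J)+\sqrt\ell\,q(J)+\zeta\ell^{1/4}T(J).\tag{12}$$
Suppose first that $|J|\mu(J)\le\ell$, so that $\mu(J)\le1$. For AdaBoost, Theorem 1 and (3) give $A_t(J)\lesssim1$. Thus $Q_t(J)\lesssim|J|A_t(J)$ for both algorithms, and Theorem 1 gives (12).

Otherwise $|J|=\ell$ and $\mu(J)>1$. For logistic boosting, (12) follows from the last sentence of Theorem 1.

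For AdaBoost, cut $J$ into at most $2\mu(J)+1$ admissible pieces, each of which is a single grid bin or has $\mu$-measure at most 1. To do so, repeatedly take the longest initial segment of measure at most 1, and then the next bin. Each piece $J'$ has $A_t(J')\lesssim1$. For a bin this holds because $g_j$ varies there by at most $V$, and for the other pieces it follows as above.

By (9), $W^\pm(J')\asymp U^\pm(J')$. The smaller of the two weights is therefore $O(|J'|)$, and by (11) the larger is $O(|J'|+\lambda)$. Summing over the pieces gives
$$Q_t(J)\le U^+(J)+U^-(J)\lesssim\ell\mu(J).$$
This proves (12). Since $\zeta T_t\le\lambda^{3/4}$ by (3), we obtain
$$\sum_{J\in\Pi_j}Q_t(J)\lesssim\ell M_{s,t}+\sqrt\ell\,q_{s,t}.\tag{13}$$

(iii) *The error between cells.* Let $v_J$ attain the minimum in $Q_t(J)$, and put
$$\bar v(x)=\sum_j\sum_{J\in\Pi_j}v_J\mathbf 1\{x_j\in J\}.$$
Comparison with $v=0$ shows that
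$$\int_J\Phi(g_j-v_J)\lesssim Q_t(J)\lesssim\int_J\Phi(g_j).\tag{14}$$
Convexity gives $D(x,g)\le D(x,g-\bar v)+\rho(x,g)\bar v$. We integrate and use Lemma 1, (14), (4) and (11):
$$\varepsilon_t^2\lesssim\sum_{j,J}Q_t(J)+\sum_{j,J}2\lambda|v_J|.\tag{15}$$
Let $H(v)=\min(v^2,|v|)$. Pointwise on $J$ we have $H(v_J)\lesssim\Phi(g_j)+\Phi(g_j-v_J)$. So (14) and Lemma 1(a) give $\sum_{j,J}|J|H(v_J)\lesssim\varepsilon_t^2$. The constants here and in (15) do not depend on $i_0$.

Put $\eta=2^{1-i_0}$, so that $2\lambda\le\eta|J|$. Treating $|v_J|\le1$ and $|v_J|>1$ separately, we get
$$2\lambda|v_J|\le\eta|J|H(v_J)+\frac{\lambda^2}{\eta|J|}.$$
Choose $i_0$ large enough that the first terms are absorbed into the left side of (15). The theorem now follows from (10) and (13). ∎

Convexity alone gives a bound of order $\lambda(1+T_t)$. Theorem 2 improves on this because only the early rounds are charged at their full length.

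For AdaBoost we must also keep the exponential weights under control. Theorem 1 does this as well, as we show in Appendix C.

**Lemma 5.** *If an AdaBoost run is regular up to time $t$, then for every $s\le t$,*
$$\sup|F_t|\lesssim M_{s,t}^2+\sqrt{q_{s,t}\log n}.$$

## 4 Early Stopped Boosting

We stop as soon as the edge is small:
$$\tau=\min\{t:\lambda_t\le2^{-m}\}.$$
This rule requires no knowledge of $V$, $p$ or $F^*$.

**Theorem 3.** *Assume model (1), with the stated conditions on $F^*$ and $p$, and condition (T). There are constants $C(d,V)$ and $n_0(d,V,\theta)$ with the following property. For $n\ge n_0$ and every $\nu\in(0,1]$, each of AdaBoost and logistic boosting satisfies, with probability at least $1-1/n$,*
$$\mathcal E(F_\tau)\le n^{-2/3}e^{8(\log n)^\theta},\qquad T_\tau\le e^{C(\log\log n)^2},\qquad\tau\le n^{4/3}/\nu .$$

*Proof.* Suppose that the run is regular up to a finite time $\bar t\le\tau$, as it is for $\bar t=0$. We derive bounds that are much stronger than regularity, and then use induction on $\bar t$.

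(i) *Phases.* Let $t_i$ be the first time at which $\lambda_t\le2^{-i}$. Then $t_0=0$, because $w(0)=1$. Let $k$ be the largest $i\le m$ with $t_i\le\bar t$, and reset $t_{k+1}=\bar t$. For $i\le k$ and $t_i\le u<t_{i+1}$ we have $\lambda_u>2^{-i-1}$. Put
$$G_i=L_n(F_{t_i})-L_n(F^*)+2^{-m},\qquad0\le i\le k+1.$$
By (6) and (7), this sequence is nonnegative, nonincreasing and bounded. For $i\le k$,
$$\max_{t_i\le u\le\bar t}\varepsilon_u^2\lesssim G_i,\qquad q_{t_i,\bar t}\lesssim G_i,\qquad T_{t_{i+1}}-T_{t_i}\lesssim2^i(G_i-G_{i+1}).\tag{16}$$

(ii) *A crude rate.* This step adapts the usual argument for greedy algorithms (DeVore and Temlyakov, 1996). Obtain $F^\circ$ from $F^*$ by rounding each argument down to a multiple of $2^{-m}$. Then $\varepsilon(F^\circ)^2\lesssim2^{-m}$, and $F^\circ$ is a combination of stumps whose absolute coefficients sum to at most $V$. Convexity gives $L_n(F_t)-L_n(F^\circ)\le\lambda_t(V+T_t)$. With (6) and (16), this yields
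$$G_i\lesssim2^{-i}+\sum_{l<i}2^{l-i}(G_l-G_{l+1}),\qquad i\le k.$$
For $0<\beta\le1/2$, let $Z=\sum_{i\le k}2^{\beta i}G_i$. Exchanging the sums and then summing by parts gives
$$Z\lesssim1+\sum_{l<k}2^{\beta l}(G_l-G_{l+1})\lesssim1+\beta Z,$$
with constants independent of $\beta$. For a small enough $\beta=\beta(d,V)$, it follows that
$$G_i\lesssim2^{-\beta i},\qquad i\le k.\tag{17}$$

(iii) *The sharp exponent.* Put $R_i=1+2^iG_i$ and $S_i=R_0+\dots+R_i$. By (16), $T_{t_{i+1}}\lesssim S_i$. For $2\le i\le k$, apply Theorem 2 with $t=t_i$ and $s=t_{i'}$, where $i'=\lceil i/2\rceil$. By (16) and (17),
$$M_{s,t}\lesssim S_{i'}+2^{-\beta i/4}S_{i-1},\qquad q_{s,t}\lesssim2^{-i/2}R_{i'}.$$
Since $G_i\lesssim\varepsilon_{t_i}^2+2^{-m}$ by (6), we get $R_i\lesssim S_{i'}+2^{-\beta i/4}S_{i-1}$. Equivalently,
$$S_i\le(1+C2^{-\beta i/4})S_{i-1}+CS_{\lceil i/2\rceil}.$$
The product of the factors $1+C2^{-\beta i/4}$ is bounded, and $S_1\lesssim1$. Hence $S_i\lesssim i\,S_{\lceil i/2\rceil}$. Iterating $O(\log i)$ times gives
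$$S_i\le\exp\big(C\log^2(i+2)\big),\qquad i\le k.\tag{18}$$
In particular, $T_{\bar t}\le e^{C(\log\log n)^2}=o(e^b)$.

(iv) *The supremum norm for AdaBoost.* Take $s=t_l$ with
$$l=\min\big(k+1,\lceil\beta^{-1}\log_2\log n\rceil\big).$$
If $l=k+1$, then $q_{s,\bar t}=0$. Otherwise (16) and (17) give $q_{s,\bar t}\lesssim1/\log n$. By (16)–(18),
$$M_{s,\bar t}\lesssim S_{l-1}+\sum_{i\le k}R_i2^{-\beta i/2}\lesssim e^{C(\log\log\log n)^2}.$$
Lemma 5 now gives $\sup|F_{\bar t}|\le(\log n)^{o(1)}=o(b)$.

(v) *Conclusion.* Suppose that $\bar t<\tau$. The next step has size $O(1)$ by Lemma 3. By (iii) and (iv), the run is therefore regular up to time $\bar t+1$. So it stays regular until it stops.

Each round before $\tau$ lowers $L_n$ by at least $\nu4^{-m}/2$, which gives $\tau\le2\cdot4^m/\nu\le n^{4/3}/\nu$. Finally take $\bar t=\tau$, so that $k=m$. Step (iii) bounds $T_\tau$, and
$$\mathcal E(F_\tau)\lesssim G_m\le2^{-m}S_m\le2e^{7b}n^{-2/3}e^{C(\log\log n)^2}.$$
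The right side is $o(e^{8b}n^{-2/3})$. ∎

A standard comparison (see Bartlett, Jordan and McAuliffe, 2006) turns Theorem 3 into a classification bound.

**Theorem 4.** *In the setting of Theorem 3, let $\Delta(x)=|2P(Y=1\mid X=x)-1|$. Suppose that $P(0<\Delta(X)\le r)\le C_0r^\kappa$ for all $r>0$, where $\kappa\ge0$. Then, with probability at least $1-1/n$,*
$$\mathcal E_{01}(F_\tau)\lesssim(1+C_0)\Big(n^{-2/3}e^{8(\log n)^\theta}\Big)^{(1+\kappa)/(2+\kappa)}.$$

*Proof.* Let $B$ be the set on which the signs of $F$ and $F^*$ differ. On $B$ we have $\Delta=|\tanh F^*|\le\min(1,|g|)$, so $\Delta^2\lesssim\Phi(g)$. Therefore
$$\mathcal E_{01}(F)=E[\Delta\mathbf 1_B]\le C_0r^{1+\kappa}+C\mathcal E(F)/r.$$
Take $r=\mathcal E(F)^{1/(2+\kappa)}$ and apply Theorem 3. ∎

These are the exponents that Blanchard, Lugosi and Vayatis (2003) obtained with a penalty. The case $\kappa=0$, $C_0=1$ imposes no condition and gives $n^{-1/3+o(1)}$.

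The exponents $2/3$ and $1/3$ cannot be improved, by the classical hypercube construction. Let $X$ be uniform, divide the first coordinate into $N=\lceil n^{1/3}\rceil$ equal cells, and let $F^*=\pm V/(3N)$ on each cell. Two sign patterns that differ in one cell give sample distributions with Kullback–Leibler divergence $O(n/N^3)=O(1)$. By Assouad's lemma (Tsybakov, 2009), any estimator gets a constant fraction of the signs wrong in expectation, for some pattern. Thus $E\,\mathcal E_{01}\gtrsim n^{-1/3}$. Since $\mathcal E\gtrsim\mathcal E_{01}^2$, also $E\,\mathcal E\gtrsim n^{-2/3}$.

## 5 Conclusions and Discussions

Friedman, Hastie and Tibshirani (2000) interpreted AdaBoost with stumps as a method for additive logistic regression. Theorem 3 shows that it has the minimax exponent for this task when it is stopped early. Neither a penalty nor a small learning rate is needed, because the greedy choice of threshold keeps the total step length at $n^{o(1)}$.

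The result has three limitations.

- For AdaBoost we use a grid, with about $e^{10(\log n)^\theta}$ or more observations per bin. The stumps may still span a space of dimension $n^{1-o(1)}$. The grid prevents large exponential weights on a few isolated points. We have not proved the AdaBoost result for unrestricted thresholds, although we have for logistic boosting.
- The factor $e^{8(\log n)^\theta}$ exceeds every power of $\log n$, and the stopping level is chosen for the asymptotic analysis. We do not know the exact order of the risk.
- The dimension is fixed, and the density is assumed positive and Lipschitz. The penalized estimator needs no such condition on the density.

## Appendix

### A Proof of Lemma 2

For regular $F$ we may replace $w$ by $\bar w=\min(w,e^b)$. This function is bounded by $e^b$ and is $e^b$-Lipschitz. Fix a coordinate $j$, a label $y$, and an interval $I$ whose endpoints are multiples of $1/n$. Let $N$ count the observations in $B=\{Y=y,\ X_j\in I\}$. Given $N$, these observations $X^{(1)},\dots,X^{(N)}$ are i.i.d. from the conditional law. Put
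$$Z=\sup_F\Big|\sum_{i\le N}\big(\bar w(yF(X^{(i)}))-E[\bar w(yF(X))\mid B]\big)\Big|,$$
where $F$ ranges over functions of variation at most $e^b$.

Let $\xi_i$ be independent random signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that
$$E\sup_f\Big|\sum_i\xi_i\psi(f_i)\Big|\le2\,\mathrm{Lip}(\psi)\,E\sup_f\Big|\sum_i\xi_if_i\Big|\qquad\text{if }\psi(0)=0.$$
Symmetrization, contraction, summation by parts and Doob's inequality give
$$E[Z\mid N]\le4e^{2b}\,E\max_{l,a}\Big|\sum_{i\le N}\xi_i\mathbf 1\{X_l^{(i)}\ge a\}\Big|\lesssim e^{2b}\sqrt N.$$
By McDiarmid's and Bernstein's inequalities, with probability at least $1-n^{-4}$,
$$Z\lesssim e^{2b}\sqrt{N\log n},\qquad|N-nP(B)|\lesssim\sqrt{n|I|\log n}+\log n.$$
The deviation in (5) is at most $(Z+e^b|N-nP(B)|)/n$, which is
$$O\big(e^{2b}(\log n)\sqrt{\max(|I|,1/n)/n}\big).$$
Take a union bound over the $O(n^2)$ choices of $(j,y,I)$. An arbitrary interval differs from one of these by two pieces of length at most $1/n$, each containing $O(\log n)$ observations. Since $\log n=o(e^b)$, this proves (5).

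For (6), note that $F^*-rg$ is regular for $0\le r\le1$. Let $\Lambda_{r,j}$ be the signed measure $(\hat W^+-\hat W^-)-(W^+-W^-)$ of coordinate $j$, computed at $F^*-rg$. Differentiating in $r$ gives
$$L_n(F)-L_n(F^*)-\mathcal E(F)=\int_0^1\sum_j\int g_j\,d\Lambda_{r,j}\,dr.$$
Divide $[0,1)$ into cells of length $\delta=1/\lceil\zeta^{-2/3}\rceil$. By (5), $|\Lambda_{r,j}(I)|\le\zeta\sqrt\delta$ for every subinterval $I$ of a cell. Integration by parts on a cell $J$ gives
$$\Big|\int_Jg_j\,d\Lambda_{r,j}\Big|\le\zeta\sqrt\delta\,\Big(\inf_J|g_j|+\mathrm{TV}(g_j;J)\Big).$$
With $\varepsilon=\varepsilon(F)$, we have $\|g_j\|_1\le2\|g\|_1\lesssim\varepsilon+\varepsilon^2$. The total deviation is therefore
$$O\big(\zeta^{2/3}(\varepsilon+\varepsilon^2)+e^b\zeta^{4/3}\big).$$
Now $\zeta\to0$, $e^b\zeta^{4/3}=o(2^{-m})$ and $\mathcal E(F)\asymp\varepsilon^2$. So the deviation is at most $\mathcal E(F)/2+2^{-m}$, which proves (6). ∎

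### B Proof of Lemma 4 for logistic boosting

Here $\partial_v\rho(x,v)=p(x)\,\mathrm{sech}^2(F^*(x)-v)$. This function is positive, bounded and Lipschitz in $v$. It is at least a constant $c_0>0$ for $|v|\le2$, and it changes by $O(\sigma(I))$ as $x_j$ ranges over $I$. Also $|\rho(x,v)|\lesssim\min(1,|v|)$.

Let $v$ attain the minimum in $Q_t(I)$, and put $r=g_j-v$ and $z=g-g_j$. Then $\int_I\rho_j(x,r(x))\,dx=0$, so we may define
$$\Gamma=\int_{I^-}\rho_j(x,r(x))\,dx=-\int_{I^+}\rho_j(x,r(x))\,dx.$$
Taylor's formula, applied to $r-\alpha_th_t$, gives
$$Q_{t+1}(I)\le Q_t(I)+2\alpha_t\Gamma+C\alpha_t^2|I|.$$
By the Cauchy–Schwarz inequality, $\int_I\min(1,|r|)\lesssim|I|\chi_t$. It therefore suffices to show that
$$\Gamma\lesssim\zeta\sqrt{|I|}+\varepsilon_t\int_I\big(\sigma(I)+\min(1,|r|)\big).\tag{19}$$
Put
$$\psi(x)=\int\!\!\int_0^{v+z(x')}\partial_v\rho\big((x,x'),r(x)+y\big)\,dy\,dx'.$$
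By (4), $W^+(J)-W^-(J)=\int_J[\rho_j(x,r(x))+\psi(x)]\,dx$ for $J\subset I$. Thus (8) and (5) give
$$\Gamma\le\zeta\sqrt{|I|}+\min\Big(-\int_{I^-}\psi,\ \int_{I^+}\psi\Big).\tag{20}$$
By Lemma 1(a), there is a constant $C_1$ with $\|z\|_1\sup\partial_v\rho\le C_1\varepsilon_t$. Let $\delta=C_1\varepsilon_t/c_0$. There are three cases.

(i) *$\delta>1$.* Then $\varepsilon_t\gtrsim1$, and (19) follows from $|\rho_j(x,r)|\lesssim\min(1,|r|)$.

(ii) *$\delta\le1$ and $|v|\le\delta$.* Then $\|v+z\|_1\lesssim\varepsilon_t$. Fix $x_0\in I$, and let $\psi_0$ be the expression for $\psi$ with $(x,r(x))$ replaced by $(x_0,0)$. On $I$,
$$|\psi-\psi_0|\lesssim\varepsilon_t\big(\sigma(I)+\min(1,|r|)\big).$$
Use the first term of the minimum in (20) if $\psi_0\ge0$, and the second otherwise.

(iii) *$\delta\le1$ and $|v|>\delta$.* Suppose that $v>\delta$. Then
$$\psi\ge\rho_j(x,r+v)-\rho_j(x,r)-C_1\varepsilon_t.$$
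The difference of the first two terms is nonnegative, and it is at least $c_0\delta=C_1\varepsilon_t$ where $|r|\le1$. Hence $\psi\ge-C_1\varepsilon_t\min(1,|r|)$, and the first term of the minimum in (20) gives (19). The case $v<-\delta$ is symmetric. ∎

### C Proof of Lemma 5

We chain averages over adjacent intervals, as is usual for functions of bounded mean oscillation. Fix a coordinate $j$ and a grid bin $J_0$. Place consecutive intervals $J_1,\dots,J_N$ next to $J_0$, moving toward the farther end of $[0,1)$, with $|J_l|=2^l/K$ and $|J_N|=1/4$. Put $I_l=J_{l-1}\cup J_l$, and let $\bar g_l$ be the $\omega_j$-weighted average of $g_j$ on $J_l$.

Each of $J_{l-1}$ and $J_l$ carries a constant fraction of $\omega_j(I_l)$. If $v$ attains the minimum in $Q_t(I_l)$, Jensen's inequality gives
$$\Phi(\bar g_{l-1}-v)+\Phi(\bar g_l-v)\lesssim e^{A_t(I_l)}-1.$$
Hence $|\bar g_l-\bar g_{l-1}|\lesssim\sqrt{A_t(I_l)}+A_t(I_l)$.

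We apply Theorem 1 and sum over $l$. Every point lies in at most two of the $I_l$, and $N\lesssim\log n$. By (3), $\zeta T(I_l)/\sqrt{|I_l|}\le2^{-l/2}$. Using $q_{s,t}\lesssim1\le M_{s,t}$ and the Cauchy–Schwarz inequality, we obtain
$$|\bar g_0-\bar g_N|\lesssim M_{s,t}^2+\sqrt{q_{s,t}\log n}.$$
Finally, $|\bar g_N|\lesssim\|g_j\|_1\lesssim1$, and $g_j$ varies by at most $V$ on $J_0$. This bounds $\sup|g_j|$ for every $j$, and $F_t=F^*-\sum_jg_j$. ∎

## References

Bartlett, P., Jordan, M. and McAuliffe, J. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* 101.

Bartlett, P. and Traskin, M. (2007). AdaBoost is consistent. *J. Mach. Learn. Res.* 8.

Birman, M. and Solomjak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* 2.

Blanchard, G., Lugosi, G. and Vayatis, N. (2003). On the rate of convergence of regularized boosting classifiers. *J. Mach. Learn. Res.* 4.

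Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* 98.

DeVore, R. and Temlyakov, V. (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.* 5.

Freund, Y. and Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55.

Friedman, J., Hastie, T. and Tibshirani, R. (2000). Additive logistic regression: a statistical view of boosting. *Ann. Statist.* 28.

Jiang, W. (2004). Process consistency for AdaBoost. *Ann. Statist.* 32.

Ki, D. and Guntuboyina, A. (2026). What functions does XGBoost learn? arXiv:2601.05444.

Klusowski, J. and Siegel, J. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Mason, L., Baxter, J., Bartlett, P. and Frean, M. (2000). Boosting algorithms as gradient descent. *Advances in Neural Information Processing Systems* 12.

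Muckenhoupt, B. (1972). Weighted norm inequalities for the Hardy maximal function. *Trans. Amer. Math. Soc.* 165.

Schapire, R. and Singer, Y. (1999). Improved boosting algorithms using confidence-rated predictions. *Machine Learning* 37.

Su, Y., Li, J. and Liu, Y. (2026). When does $\ell_2$-boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.

Zhang, T. and Yu, B. (2005). Boosting with early stopping: convergence and consistency. *Ann. Statist.* 33.
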